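\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\xv}{\boldsymbol{x}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}[section]

\title{In-Distribution Risk of Elastic Representation:\\ A Short Proof by Restarting a Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularizer that improves group robustness is useful only if it keeps the in-distribution error small. For Elastic Representation (ElRep), Wen, Wang, Zhang, and Lei state such a guarantee in linear regression with $T$ domains and $n$ samples per domain. Their proof uses the Hanson--Wright inequality, a matrix Bernstein inequality, and a uniform deviation bound for random matrices. We give a self-contained proof that needs none of these. It compares the empirical and population covariances through the Sherman--Morrison formula and an induction on the number of samples. The proof gives the full stated rate, including a factor $1/T$ that the original argument does not justify. The constants are explicit, there is no condition on the sample size or dimension, and the only logarithm is that of the inverse failure probability.
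\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Models that rely on spurious features can predict poorly on minority groups. To reduce this reliance, \citet{wen2025} propose Elastic Representation (ElRep), which penalizes the nuclear and Frobenius norms of the learned features. Since a penalty also introduces bias, one must ask what it costs on in-distribution (ID) data. Their main theorem (Theorem~5.1) answers this question for a linear model. With high probability, the ID excess risk is at most
\begin{equation}\label{eq:target}
\tilde O\left(\frac{\sigma R\sqrt{\Tr(\Sigma)}}{\sqrt{nT}}\right)
+\tilde O\left(\frac{\rho^4R^2\Tr(\Sigma)}{nT}\right).
\end{equation}
Here each of $T$ domains supplies $n$ samples, $\sigma$ is the noise level, $R$ is the $\ell_1$ norm of the true parameter, $\Sigma$ dominates all domain covariances, and $\rho$ is a subgaussian constant.

The main difficulty is to pass from training error to population risk. The estimator depends on the data, so the two errors are compared in all directions at once. The comparison should depend on $\Tr(\Sigma)$ rather than the dimension. It must also benefit from all $nT$ samples, although their covariances differ.

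Our approach is to add the samples one at a time and follow the inverse of a single matrix. The resulting proof has three features.
\begin{enumerate}
\item It is \emph{elementary and self-contained}. Its tools are the Sherman--Morrison formula and the inequalities of Cauchy--Schwarz, Jensen, and Markov. It uses no matrix concentration theorem, net, chaining, or truncation.
\item It proves \eqref{eq:target} \emph{at full strength}, for all $n$, $T$, and dimensions $d$. Each $\tilde O$ hides only a constant and one factor $\lceil\log_2(5/\delta)\rceil$, where $\delta$ is the failure probability.
\item It covers the noise-dependent penalties of \citet{wen2025} as well as \emph{deterministic penalties}.
\end{enumerate}

Section~\ref{sec:literature} discusses earlier work and the ideas we borrow. Section~\ref{sec:method} explains the method, Section~\ref{sec:thy} states the theorem, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{app:proof}.

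\section{RELATED LITERATURE}\label{sec:literature}
Two streams of work compare empirical and population covariances, one through concentration inequalities and the other through barrier potentials. The original proof belongs to the first and ours to the second.

The only earlier proof of \eqref{eq:target} that we know is that of \citet{wen2025}. It controls the noise by the Hanson--Wright inequality and the intrinsic-dimension matrix Bernstein inequality \citep[Theorem~7.3.1]{tropp2015}. In each domain it then applies Lemma~C.10 of \citet{du2020}, a uniform bound of the kind supplied by the chaining-based matrix deviation inequality \citep{liaw2017}. This leaves $T$ remainders of order $\rho^4R^2\Tr(\Sigma_t)/n$. The last display of that proof (in the arXiv version) bounds their average by $\tilde O(\rho^4R^2\Tr(\Sigma)/(nT))$, but averaging gives only $n$ in the denominator. We obtain the missing factor by pooling the domains before comparing covariances.

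Pooling could also be approached by truncating the inputs and applying a matrix concentration inequality. That route rests on results such as Lieb's concavity theorem and brings further logarithms \citep{tropp2015}. \citet{oliveira2016} and \citet{zhivotovskiy2021} prove lower-tail bounds under fourth moments by PAC-Bayesian arguments, the latter in dimension-free form. Their statements concern identically distributed samples, and treating our domains as one mixture can inflate the fourth-moment constant by a factor of $T$.

The barrier method, which tracks the trace of an inverse matrix through Sherman--Morrison updates, is due to \citet{bss2012}. The work closest to ours is that of \citet{sv2013}, who randomize the method to bound the expected smallest eigenvalue for isotropic samples, and \citet{yaskov2014}, who obtains exponential tails. Lemma~\ref{lem:step} is a variant of their one-step estimates, and Yaskov uses fourth moments and Cauchy--Schwarz in the same way. Potentials that do not increase in expectation also appear in randomized sparsification \citep{leesun2015}, with matrix-valued barriers in \citet{cohen2016}. In ridge regression, \citet{cheng2022} follow weighted traces of an inverse one sample at a time, and \citet{mourtada2022} use rank-one updates to bound the expected risk without matrix concentration.

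Srivastava, Vershynin, and Yaskov move the barrier by a random amount at every step and then analyze these amounts. We instead subtract half the covariance of each sample and add a fixed multiple of the identity whenever the potential becomes large. Restarting is a classical way to turn a constant failure probability into an exponential tail. Our contribution is to combine it with a weighted potential so that one short induction handles unequal covariances, high dimension, and high confidence. The remaining ingredients are standard. Lemma~\ref{lem:train} is the basic inequality of penalized regression \citep{buhlmann2011}, used as in \citet{wen2025}, and the use of $\cosh$ for vector sums in Lemma~\ref{lem:noise} is familiar from \citet{pinelis1994}.

\section{METHODOLOGY}\label{sec:method}
\subsection{Preliminaries and Notations}
For symmetric matrices, $A\succ0$ means that $A$ is positive definite, and $A\preceq B$ means that $B-A$ is positive semi-definite. Inversion reverses this order on positive definite matrices, and $A\mapsto\Tr(PA)$ preserves it when $P\succeq0$. If $B\succ0$ and $G=B^{-1}$, direct multiplication verifies the Sherman--Morrison formula
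\[
(B+\xv\xv^\top)^{-1}=G-\frac{G\xv\xv^\top G}{1+\xv^\top G\xv}.
\]
We consider independent random vectors $\xv_1,\dots,\xv_N\in\mathbb{R}^d$ with $C_i=\E\xv_i\xv_i^\top$. For a matrix $\Sigma\ne0$ and a number $\kappa\ge1$, they satisfy
\begin{equation}\label{eq:fourth}
C_i\preceq\Sigma
\quad\text{and}\quad
\E(u^\top\xv_i)^4\le\kappa\,(u^\top C_iu)^2
\qquad\text{for all $i$ and all }u\in\mathbb{R}^d.
\end{equation}

\subsection{Restarted Barrier}
Define the increments, the potential of a matrix $A\succ0$, and the restart size by
\begin{equation}\label{eq:defs}
D_i=\xv_i\xv_i^\top-\tfrac12C_i,\qquad
\phi(A)=4\kappa\,\Tr(\Sigma A^{-1}),\qquad
\mu=8\kappa\,\Tr(\Sigma).
\end{equation}
The proof rests on two observations. If $\phi(A)\le1$, then adding $D_i$ keeps $A$ positive definite and does not increase the expected potential. However large $\phi(A)$ is, adding $\mu I$ brings it down to at most $\phi(\mu I)=1/2$. From these we deduce that, for every integer $m\ge1$,
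\begin{equation}\label{eq:cov}
\frac12\sum_{i=1}^NC_i\preceq\sum_{i=1}^N\xv_i\xv_i^\top+m\mu I
\end{equation}
with probability at least $1-2^{-m}$. The additive term is paid once for the pooled sample, which explains the denominator $nT$ in the second term of \eqref{eq:target}.

\subsection{Thought Experiment}
For intuition, let $d=1$ and view $A$ as the capital of a gambler with favorable bets $D_i$. The gambler starts with $\mu$ and borrows another $\mu$ whenever the capital falls below $\mu/2$. Above this threshold, one bet cannot cause ruin, and the reciprocal of the capital does not increase on average. The reciprocal therefore doubles with probability at most $1/2$, so $m$ loans are needed with probability at most $2^{-m}$. In higher dimension, $\phi$ takes the place of the reciprocal, and this single number monitors all directions.

\section{THEORETICAL ANALYSIS}\label{sec:thy}
We now state the ID guarantee in the model of \citet[Section~5.1]{wen2025}.

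\paragraph{Settings.}
Domain $t\in\{1,\dots,T\}$ supplies $n$ inputs from a centered distribution $p_t$ on $\mathbb{R}^d$ with covariance $\Sigma_t$. Such an input has the form $\xv=\Sigma_t^{1/2}\bar\xv$, where $\bar\xv\sim\bar p_t$ has identity covariance. We list the $N=nT$ independent inputs as $\xv_1,\dots,\xv_N$, so $C_i=\Sigma_t$ when sample $i$ comes from domain $t$. The labels are $y_i=\xv_i^\top\theta^*+\epsilon_i$, where the $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the inputs. As in the original proof, $\sigma>0$ is the standard deviation.

\begin{assum}\label{assum:data}
A matrix $\Sigma$ satisfies $\Sigma_t\preceq\Sigma$ for all $t$.
\end{assum}

\begin{assum}\label{assum:subg}
Each $\bar p_t$ is $\rho^2$-subgaussian, that is, $\E\exp(u^\top\bar\xv)\le\exp(\rho^2\|u\|_2^2/2)$ for all $u\in\mathbb{R}^d$.
\end{assum}

Identity covariance forces $\rho\ge1$. We take $\Sigma\neq0$, since otherwise the excess risk is zero.

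\paragraph{Objective.}
The estimator $\hat\theta$ is any solution of
\begin{equation}\label{eq:objective}
\min_{\theta\in\mathbb{R}^d}\ \frac1{2N}\sum_{i=1}^N(\xv_i^\top\theta-y_i)^2+\lambda_1\|\theta\|_1+\lambda_2\|\theta\|_2 .
\end{equation}
Put $\Delta=\hat\theta-\theta^*$ and $R=\|\theta^*\|_1$. The population excess risk, evaluated on fresh inputs, is
\[
\mathcal E=\frac1{2T}\sum_{t=1}^T\E_{\xv\sim p_t}(\xv^\top\Delta)^2
=\frac1{2N}\sum_{i=1}^N\Delta^\top C_i\Delta .
\]

\paragraph{Theoretical results.}
Fix $\delta\in(0,1)$ and set
\[
m=\Big\lceil\log_2\frac5\delta\Big\rceil,\quad
\kappa=16\rho^4,\quad
M=\max\{N,\kappa\},\quad
g=\frac1N\sum_{i=1}^N\epsilon_i\xv_i,\quad
\tau=\frac{m\sigma\sqrt{M\,\Tr(\Sigma)}}{N}.
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{assum:data} and~\ref{assum:subg}, the following holds with probability at least $1-\delta$. We have $\|g\|_2\le\tau$, and for all penalties with
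\[
\lambda_2>0,\qquad 0\le\lambda_1\le\lambda_2,\qquad 2\|g\|_2\le\lambda_2\le2\tau,
\]
every solution of \eqref{eq:objective} satisfies
\begin{equation}\label{eq:main}
\mathcal E\le 12m\,\frac{\sigma R\sqrt{\Tr(\Sigma)}}{\sqrt{nT}}
+4608m\,\frac{\rho^4R^2\Tr(\Sigma)}{nT}.
\end{equation}
\end{thm}

Appendix~\ref{app:proof} gives the proof, in which we have not optimized the constants. The deterministic choice $(\lambda_1,\lambda_2)=(\tau,2\tau)$ is admissible on the event of the theorem, so \eqref{eq:target} follows. The choice $(\|g\|_2,2\|g\|_2)$ of \citet{wen2025} is also admissible whenever it is nonzero. Up to a null event, it vanishes only when all inputs vanish, in which case their objective is constant. Their statement also mentions a parameter $\lambda_3$, which does not occur in the objective.

\section{CONCLUSION}\label{sec:conclusion}
We have proved the ID guarantee for ElRep from a rank-one matrix identity and scalar inequalities. Treating all domains in one induction removes the need for random matrix theorems and establishes the stated dependence on the total sample size. The covariance comparison \eqref{eq:cov} uses only fourth moments and does not involve the estimator, so it applies to other regularizers as well.

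\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We bound the noise and the training error, then prove \eqref{eq:cov}, and finally combine the results. Assumption~\ref{assum:subg} enters only through the moment bound
\begin{equation}\label{eq:moments}
\E(u^\top\xv_i)^{2k}\le2\,k!\,(2\rho^2u^\top C_iu)^k,\qquad k=1,2,\dots
\end{equation}
To verify it, put $w=u^\top\xv_i$ and $a=2\rho^2u^\top C_iu$. If $a=0$, then $w=0$ almost surely. Otherwise, Markov's inequality for $e^{\pm 2sw/a}$ gives $\Pp(|w|>s)\le2e^{-s^2/a}$ for $s>0$, so $\E w^{2k}\le\int_0^\infty 2e^{-s/a}ks^{k-1}\,ds=2\,k!\,a^k$. The case $k=2$ and Assumption~\ref{assum:data} give \eqref{eq:fourth} with $\kappa=16\rho^4$.

\begin{lem}[Noise]\label{lem:noise}
We have $\Pp(\|g\|_2>\tau)\le4\cdot2^{-m}$.
\end{lem}

\begin{proof}
Coordinates $j$ with $\Sigma_{jj}=0$ vanish almost surely, and we omit them. For the others, let $w_{ij}=x_{ij}/\sqrt{\Sigma_{jj}}$, where $x_{ij}$ is the $j$-th coordinate of $\xv_i$. Then $\E w_{ij}^2\le1$. Expanding the exponential and using \eqref{eq:moments} for $k\ge2$ gives
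\[
\E\exp\Big(\frac{w_{ij}^2}{2M}\Big)
\le1+\frac1{2M}+2\sum_{k\ge2}\Big(\frac{\rho^2}{M}\Big)^k
\le1+\frac1{2M}+\frac{4\rho^4}{M^2}\le1+\frac1M,
\]
since $M\ge16\rho^4\ge2\rho^2$. Given the inputs, $\xi_j=\sum_i\epsilon_iw_{ij}/(\sigma\sqrt M)$ is a centered Gaussian with variance $\sum_iw_{ij}^2/M$. By independence of the inputs,
\[
\E\cosh\xi_j=\prod_{i=1}^N\E\exp\Big(\frac{w_{ij}^2}{2M}\Big)\le\Big(1+\frac1M\Big)^N\le e.
\]
Now $\zeta=m\|g\|_2/\tau$ satisfies $\zeta^2=\sum_j\frac{\Sigma_{jj}}{\Tr(\Sigma)}\xi_j^2$, a convex combination of the $\xi_j^2$. The function $\cosh\sqrt s=\sum_{k\ge0} s^k/(2k)!$ is convex on $[0,\infty)$, so Jensen's inequality gives $\E\cosh\zeta\le e$. Hence $\Pp(\zeta>m)\le e/\cosh m\le2e^{1-m}\le4\cdot2^{-m}$.
\end{proof}

\begin{lem}[Training error]\label{lem:train}
Let $\lambda_2>0$, $0\le\lambda_1\le\lambda_2$, and $2\|g\|_2\le\lambda_2$. Then every solution of \eqref{eq:objective} satisfies
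\[
Q:=\frac1N\sum_{i=1}^N(\xv_i^\top\Delta)^2\le6\lambda_2R
\qquad\text{and}\qquad\|\Delta\|_2\le6R.
\]
\end{lem}

\begin{proof}
Compare the objective at $\hat\theta$ and $\theta^*$, drop $\lambda_1\|\hat\theta\|_1\ge0$, and use $\|\theta^*\|_2\le R$:
\[
\tfrac12Q+\lambda_2\|\hat\theta\|_2\le g^\top\Delta+(\lambda_1+\lambda_2)R
\le\tfrac12\lambda_2\|\Delta\|_2+2\lambda_2R.
\]
Since $\|\hat\theta\|_2\ge\|\Delta\|_2-R$, we obtain $Q+\lambda_2\|\Delta\|_2\le6\lambda_2R$.
\end{proof}

The next two lemmas use the notation \eqref{eq:defs} and require only independence and \eqref{eq:fourth}.

\begin{lem}[One sample]\label{lem:step}
If $A\succ0$ is a fixed matrix with $\phi(A)\le1$, then $A+D_i\succ0$ and $\E\phi(A+D_i)\le\phi(A)$.
\end{lem}

\begin{proof}
Drop the index $i$. The positive semi-definite matrix $A^{-1/2}CA^{-1/2}$ has trace $\Tr(CA^{-1})\le1/(4\kappa)\le1$, so $C\preceq A$. Thus $B=A-C/2\succeq A/2$, and $A+D=B+\xv\xv^\top\succ0$. Moreover, $G=B^{-1}\preceq2A^{-1}$ satisfies $\kappa\Tr(CG)\le1/2$.

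Write $G=\sum_jv_jv_j^\top$. For every $u$, the Cauchy--Schwarz inequality and \eqref{eq:fourth} give
\[
\E\big[(\xv^\top G\xv)(u^\top\xv)^2\big]
=\sum_j\E\big[(v_j^\top\xv)^2(u^\top\xv)^2\big]
\le\kappa\Tr(CG)\,u^\top Cu\le\tfrac12u^\top Cu .
\]
In other words, $\E[(1-\xv^\top G\xv)\xv\xv^\top]\succeq C/2$. The Sherman--Morrison formula and $1/(1+s)\ge1-s$ for $s\ge0$ now yield
\[
\E(A+D)^{-1}
\preceq G-G\,\E\big[(1-\xv^\top G\xv)\xv\xv^\top\big]\,G
\preceq G-\tfrac12GCG
\preceq\big(B+\tfrac12C\big)^{-1}=A^{-1}.
\]
The last inequality is $I-H\preceq(I+H)^{-1}$ for $H=\frac12G^{1/2}CG^{1/2}\succeq0$, multiplied by $G^{1/2}$ on both sides. Taking the trace against $4\kappa\Sigma$ finishes the proof.
\end{proof}

\begin{lem}[All samples]\label{lem:cov}
For every integer $m\ge1$, inequality \eqref{eq:cov} holds with probability at least $1-2^{-m}$.
\end{lem}

\begin{proof}
We show by induction on $k\in\{0,\dots,N\}$ that, for every fixed $A\succ0$ and every integer $r\ge0$,
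\begin{equation}\label{eq:induction}
\Pp\big(A+r\mu I+D_1+\dots+D_k\not\succ0\big)\le2^{-r}\phi(A).
\end{equation}
For $k=0$ the probability is zero. Let $k\ge1$ and assume the claim for $k-1$.

\emph{Case 1: $\phi(A)\le1$.} By Lemma~\ref{lem:step}, $A+D_k\succ0$. Condition on $\xv_k$, which is independent of $D_1,\dots,D_{k-1}$, and apply the induction hypothesis to $A+D_k$. The probability is at most $2^{-r}\E\phi(A+D_k)\le2^{-r}\phi(A)$, again by Lemma~\ref{lem:step}.

\emph{Case 2: $\phi(A)>1$.} If $r=0$, the right side of \eqref{eq:induction} exceeds one. If $r\ge1$, replace $(A,r)$ by $(A+\mu I,r-1)$, which leaves the event unchanged. Since $\phi(A+\mu I)\le\phi(\mu I)=1/2$, Case~1 bounds the probability by $2^{-(r-1)}\cdot\frac12\le2^{-r}\phi(A)$.

This proves \eqref{eq:induction}. Take $k=N$, $A=\mu I$, and $r=m-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:noise} and~\ref{lem:cov}, both $\|g\|_2\le\tau$ and \eqref{eq:cov} hold with probability at least $1-5\cdot2^{-m}\ge1-\delta$. This event does not depend on the penalties. On it, evaluate \eqref{eq:cov} at $\Delta$, divide by $N$, and apply Lemma~\ref{lem:train}:
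\[
\mathcal E\le Q+\frac{m\mu}{N}\|\Delta\|_2^2
\le6\lambda_2R+288m\,\frac{\kappa R^2\Tr(\Sigma)}{N}.
\]
If $N\ge\kappa$, then $\lambda_2\le2\tau=2m\sigma\sqrt{\Tr(\Sigma)/N}$, and \eqref{eq:main} follows from $\kappa=16\rho^4$ and $N=nT$. If $N<\kappa$, then $C_i\preceq\Tr(\Sigma)I$ and $\|\Delta\|_2\le6R$ give
\[
\mathcal E\le18R^2\Tr(\Sigma)\le18\,\frac{\kappa R^2\Tr(\Sigma)}{N},
\]
which also implies \eqref{eq:main}.
\end{proof}

\end{document}
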